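# The Error Threshold of Evolvability

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's theory of evolvability a genome may be copied as accurately as the task demands. We ask what can evolve when the accuracy of copying is fixed. Genomes are bit strings descended from a random ancestor, generations do not overlap, and at every birth each bit flips independently with a constant probability $\mu<1/2$. We show that the answer depends on sex, and changes abruptly at

$$\mu^*=\frac{2-\sqrt2}{4}\approx 0.146 .$$

Asexual populations of polynomial size at any rate $\mu>0$, and two-parent populations at any rate $\mu>\mu^*$, evolve only what polynomially many blind guesses would find. This holds for every representation, selection rule and number of generations. In contrast, for each rational $\mu$ with $0<\mu<\mu^*$, random mating with one random crossover and survival of the nearly best evolves every class that is evolvable in Valiant's sense. The construction uses randomized hypotheses and a polynomial-time, possibly randomized, encoding designed for the class and for $\mu$.

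## 1 Introduction

Valiant [1] asked which mechanisms selection can produce with populations and numbers of generations of only polynomial size. His purpose was to say exactly how selection improves on random search. Feldman [2] answered the question for Valiant's model: the evolvable classes are those that can be learned from correlational statistical queries.

This theory takes heredity for granted. Its mutation process is an algorithm chosen by the designer, and it can leave almost all of the genome untouched. As the mechanisms become more complex, copying is implicitly allowed to become more accurate. Eigen [3] identified the difficulty with such an assumption. Copying errors limit the information that selection can preserve, and accurate copying is itself the work of complex mechanisms. A theory of how complexity arises should therefore say whether ever greater accuracy is needed.

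We answer this question for binary genomes with independent copying errors. We keep Valiant's notions of an ideal function, of performance measured on a limited number of experiences, and of polynomial resources. The designer still chooses how genomes encode hypotheses, but has no control over variation. Every site mutates with the same constant probability $\mu$ at every birth, and the population descends from one random genome.

Our negative result is that without sex, selection then gains only a polynomial factor over random search. Even monotone conjunctions over the uniform distribution, the positive example of [1], cease to be evolvable. Majority functions need exponentially large populations, however many generations are allowed. When $\mu>\mu^*$ the same holds for two-parent inheritance with any distribution of crossovers, even if a breeder who knows the target chooses the parents.

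Our positive result is that for rational $\mu<\mu^*$ a single uniformly placed crossover restores the full power of Valiant's model. Parents are paired at random, and the survivors are the individuals whose empirical performance is nearly the best. No step of reproduction repairs errors. The evolved function can also be kept for any prescribed polynomial number of generations. Thus, below $\mu^*$, sex decides whether a class beyond the reach of guessing can evolve at all.

The closest work within the theory of evolvability is that of Kanade [4], who showed that a designed recombination operator can greatly reduce the number of generations. There the collection of polynomially evolvable classes stays the same. That recombination helps against mutation is an old theme in population genetics [5]. MacKay [6] and Watkins [7] quantified the advantage in terms of information for simple models with unlinked sites, and Hledík, Barton and Tkačik [8] bounded the gain of information by the cost of selection. Jansen and Wegener [9] constructed fitness functions on which crossover gives particular algorithms an exponential advantage. Our separation holds against every encoding and selection rule, and it locates the exact mutation rate at which the advantage ends.

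Several of our tools are borrowed. Asking queries through small changes in performance is due to Feldman [2, 10]. Assembling a genome along a binary tree of crosses, with markers to recognize the desired recombinants, is the plant breeders' method of gene pyramiding [11]. Here it has to run without a breeder and under constant noise. The equation $2(1-2\mu)^2=1$ that defines $\mu^*$ is familiar from reconstruction on binary trees [12] and from noisy circuits [13]. In our setting selection acts on the noise after it occurs, and the negative result has to allow for this.

## 2 Genomes and Copying Errors

An ideal function $f:X_n\to\{-1,1\}$ from a class $C$ specifies the best response to each condition in $X_n=\{-1,1\}^n$. Conditions are drawn from a distribution $D$ in a family $\mathcal D$. The family may consist of one distribution for each $n$, or of all distributions.

**Definition 2.1** *A* hypothesis *is a function $r:X_n\to[-1,1]$, regarded as a randomized mechanism whose response to $x$ is $\pm1$ with mean $r(x)$. Its* performance *is $\mathrm{Perf}(r)=\mathbf E_{x\sim D}[f(x)r(x)]$. Its* empirical performance *on $s$ experiences is the average of $f(x)$ times its response, over $s$ independent draws of $x$.*

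**Definition 2.2** *A* genome *is a string in $\{-1,1\}^L$. An* asexual birth *copies one parent. A* sexual birth *chooses one of the $L-1$ gaps between sites uniformly, and copies the sites before this* cut *from a left parent and the others from a right parent. In both cases each site is then negated independently with probability $\mu$.*

Throughout, $\mu\in(0,1/2)$ is a constant and $\theta=1-2\mu$. A birth multiplies the expected value of a site by $\theta$. Without selection, a genome of polynomial length therefore forgets its ancestor in $O(\log n)$ generations.

The following calculation shows where $\mu^*$ comes from. Selection can fix one site in an individual, and it can fix different sites in different individuals. Crossover can then join these sites into pairs, the pairs into fours, and so on. After $i$ generations an individual has $2^i$ sites, each biased by $\theta^i$ in the desired direction. If that direction is $+1$, their sum has mean $(2\theta)^i$ and standard deviation at most $2^{i/2}$. The ratio $(\sqrt2\,\theta)^i$ grows exactly when $\mu<\mu^*$. Section 4 shows that no breeding plan has a better threshold. Section 5 shows that selection on performance alone can carry out this plan.

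## 3 Definition of Evolvability at a Fixed Mutation Rate

Polynomial will always mean polynomial in $n$ and $1/\varepsilon$.

**Definition 3.1** *A* scheme *consists of a genome length $L$, a population size $N$, a sample size $s$, a number of generations $g$, a tolerance $t$, and a* development map*. The quantities $L,N,s,g,1/t$ are efficiently computable and polynomially bounded. The development map assigns to each genome a hypothesis, which it evaluates in polynomial time. It may use a random* seed *of polynomial length, drawn once before the run and independently of $f$ and $D$.*

**Definition 3.2** *In a* run *of a scheme, generation $0$ has one survivor, the* ancestor*, whose genome is uniformly random. Generation $u+1$ consists of $N$ independent births, with each parent chosen uniformly and independently from the survivors of generation $u$. Each offspring is scored on $s$ experiences of its own. The* survivors *are those whose empirical performance is within $t$ of the highest in their generation.*

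This selection rule is the population form of evolution with optimization in [1].

**Definition 3.3** *A class $C$ is* sexually (asexually) $\mu$-evolvable *over $\mathcal D$ if there is a scheme with the following property. For all $n$, $\varepsilon$, $f\in C$ and $D\in\mathcal D$, in a run with sexual (asexual) births, with probability at least $1-\varepsilon$ all survivors of generation $g$ have performance greater than $1-\varepsilon$.*

We compare this notion with two others.

**Definition 3.4** *A class $C$ is* guessable *over $\mathcal D$ if some randomized polynomial-time algorithm, given only $n$ and $\varepsilon$, outputs a hypothesis that for each $f\in C$ and $D\in\mathcal D$ has performance greater than $1-\varepsilon$ with at least inverse polynomial probability.*

**Definition 3.5** *A class $C$ is* CSQ learnable *over $\mathcal D$ if some randomized polynomial-time algorithm outputs, with probability at least $1-\varepsilon$, a hypothesis of performance greater than $1-\varepsilon$, for every $f\in C$ and $D\in\mathcal D$. The algorithm may submit hypotheses $\phi$ as queries. Each is answered by an arbitrary number within $\tau$ of $\mathrm{Perf}(\phi)$, where $\tau$ is an inverse polynomial.*

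In both definitions hypotheses are given as circuits. Feldman [2] proved that, with randomized hypotheses allowed, $C$ is evolvable over $\mathcal D$ in Valiant's sense if and only if it is CSQ learnable over $\mathcal D$. Over a fixed samplable distribution this includes every class that is efficiently learnable from statistical queries.

**Proposition 3.1** *For either kind of birth, every guessable class is $\mu$-evolvable, and, for rational $\mu$, every $\mu$-evolvable class is CSQ learnable.*

**Proof** Given the parents and the cut, the product of $k$ sites of an offspring has mean at most $\theta^k$ in absolute value, and products over disjoint sets are independent. Such products therefore supply each offspring with coins that are exponentially close to fair and independent. Let development run the guessing algorithm on these coins with accuracy $\varepsilon/2$. Take $g=1$ and $t=\varepsilon/8$. For sufficiently large polynomials $N$ and $s$, with probability at least $1-\varepsilon$ some guess succeeds and all empirical performances are accurate to $t/2$. Every survivor then has performance greater than $1-\varepsilon/2-2t$.

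For the second statement, simulate a run with accuracy $\varepsilon/2$. Query each hypothesis with tolerance $\varepsilon/(sNg)$, clip the answer to $[-1,1]$, and draw the $s$ outcomes as independent signs with that mean. The simulation is within total variation distance $\varepsilon/2$ of the true run. Output a survivor of generation $g$. ■

Our main result is that $\mu$-evolvability always coincides with one of these two extremes.

**Theorem 3.1** *Let $\mu\in(0,1/2)$ be rational, and let $C$ and $\mathcal D$ be arbitrary.*

*(i) $C$ is asexually $\mu$-evolvable over $\mathcal D$ if and only if it is guessable over $\mathcal D$.*

*(ii) If $\mu>\mu^*$, then $C$ is sexually $\mu$-evolvable over $\mathcal D$ if and only if it is guessable over $\mathcal D$.*

*(iii) If $\mu<\mu^*$, then $C$ is sexually $\mu$-evolvable over $\mathcal D$ if and only if it is CSQ learnable over $\mathcal D$.*

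The implications not covered by Proposition 3.1 are Corollary 4.1 and Theorem 5.1.

## 4 Limits Imposed by Mutation

The bounds in this section hold for more general processes than runs. A *breeding process* starts from a uniformly random ancestor and has $N\ge2$ individuals in each later generation. The parents of each offspring are chosen from the previous generation by any rule, which may inspect the whole history but not future mutations.

In a two-parent process each offspring also has a *mask*, the set of sites that it takes from its first parent. The masks may have any joint distribution that is independent of the ancestor and of the mutations. Mutation acts as in Definition 2.2.

**Theorem 4.1** *Let $\lambda=\theta$ for an asexual breeding process and $\lambda=\sqrt2\,\theta$ for a two-parent process. If $\lambda<1$, then for every generation $u$ and every $A\subseteq\{-1,1\}^L$,*

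$$\Pr[\text{some member of generation }u\text{ lies in }A]\le N^{1/(1-\lambda)^2}\sqrt{|A|/2^L}.$$

*If $\lambda=1$, the same holds with the exponent $(\log_2L+4)^2$ in place of $1/(1-\lambda)^2$.*

The proof uses a measure of nonuniformity that behaves well under both mutation and selection. For a random genome $Y$ let $d_Y(y)=2^L\Pr[Y=y]$. Norms are taken under the uniform distribution, so that $\|d_Y\|_1=1$.

**Definition 4.1** *The* radius *$\rho(Y)$ is the least $\rho\ge0$ such that $\ln\|d_Y\|_q\le(q-1)\rho^2$ for all $q>1$.*

This is a variant of the bound on Rényi divergences used in concentrated differential privacy [14]. A uniform genome has radius $0$. Every random genome has radius at most $\sqrt L$, since $\|d_Y\|_q\le 2^{L(q-1)/q}$.

**Fact 4.1** (Hypercontractivity [15]) *Let $Y'$ be obtained from $Y$ by independent mutations at rate $\mu$. Then $\|d_{Y'}\|_q\le\|d_Y\|_{1+\theta^2(q-1)}$ for every $q>1$.*

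**Lemma 4.1** *(a) If $Y'$ is obtained from $Y$ by independent mutations at rate $\mu$, then $\rho(Y')\le\theta\rho(Y)$.*

*(b) Let $Y_1,\dots,Y_k$ have radius at most $\rho$, and suppose that $Y$ always equals one of them. Then, whatever the joint distribution, $\rho(Y)\le\rho+\sqrt{\ln k}$.*

**Proof** Fact 4.1 gives $\ln\|d_{Y'}\|_q\le\theta^2(q-1)\rho(Y)^2$, which is (a).

For (b) put $\ell=\sqrt{\ln k}$. We may assume that $\ell>0$ and, by taking a limit, that $\rho>0$. Since $d_Y\le\sum_jd_{Y_j}$ pointwise, we have $\ln\|d_Y\|_{q'}\le\ell^2+(q'-1)\rho^2$ for every $q'>1$.

Given $q>1$, take $q'=q(1+\ell/\rho)$, so that $q'-1\ge\ell/\rho$. Hölder's inequality between the norms of orders $1$ and $q'$ gives

$$\ln\|d_Y\|_q\le\frac{1-1/q}{1-1/q'}\,\ln\|d_Y\|_{q'} .$$

Hence

$$\frac{\ln\|d_Y\|_q}{q-1}\le\frac{q'}{q}\left(\frac{\ell^2}{q'-1}+\rho^2\right)\le\left(1+\frac\ell\rho\right)(\ell\rho+\rho^2)=(\rho+\ell)^2. \qquad ■$$

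**Proof of Theorem 4.1** Consider a two-parent process and condition on all the masks. For a fixed map $\sigma$ from sites to $\{1,\dots,N\}$, define the *mosaic* $Y^{u,\sigma}$ to be the string whose site $j$ is site $j$ of individual $\sigma(j)$ of generation $u$. Let $\rho_u(k)$ be the largest radius of such a mosaic when $\sigma$ takes at most $k$ values. Regarding generation $0$ as $N$ copies of the ancestor, we have $\rho_0(k)=0$.

Fix $\sigma$ with at most $k$ values. Before the mutations of generation $u+1$ are applied, its mosaic equals $Y^{u,\sigma'}$ for a map $\sigma'$ with at most $2k$ values. This map is determined by the parents chosen for the individuals in the range of $\sigma$, so it lies in a fixed set of at most $N^{2k}$ maps. The mutations that enter the mosaic concern distinct sites. They are independent of each other and of $Y^{u,\sigma'}$. Lemma 4.1 therefore gives

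$$\rho_{u+1}(k)\le\theta\left(\rho_u(2k)+\sqrt{2k\ln N}\right).$$

Iterating $d\le u$ times, we obtain

$$\rho_u(1)\le\theta^d\rho_{u-d}(2^d)+\sqrt{\ln N}\,\sum_{i=1}^d\lambda^i. \tag{4.1}$$

For an asexual process the recurrence is $\rho_{u+1}(1)\le\theta(\rho_u(1)+\sqrt{\ln N})$, and (4.1) holds with $\lambda=\theta$.

Let $Y$ be the first member of generation $u$ that lies in $A$, or the first member if there is none. By Lemma 4.1(b), $\rho(Y)\le\rho_u(1)+\sqrt{\ln N}$.

If $\lambda<1$, take $d=u$ to get $\rho(Y)\le\sqrt{\ln N}/(1-\lambda)$. If $\lambda=1$, take $d=\min(u,\lceil\log_2L\rceil)$. The first term of (4.1) is then at most $1$, and $\rho(Y)\le(\log_2L+4)\sqrt{\ln N}$. In both cases the Cauchy–Schwarz inequality finishes the proof:

$$\Pr[Y\in A]\le\|d_Y\|_2\sqrt{|A|/2^L}\le e^{\rho(Y)^2}\sqrt{|A|/2^L}.\qquad ■$$

**Corollary 4.1** *If $C$ is asexually $\mu$-evolvable over $\mathcal D$, or sexually $\mu$-evolvable with $\mu>\mu^*$, then it is guessable over $\mathcal D$.*

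**Proof** We may assume $\varepsilon\le1/2$. For each seed, apply Theorem 4.1 to the set of genomes of performance greater than $1-\varepsilon$. Then average over the seed, using the concavity of the square root. It follows that a random seed and a random genome give performance greater than $1-\varepsilon$ with probability at least $\frac14N^{-2/(1-\lambda)^2}$. ■

A *majority function* is $f_w(x)=\mathrm{sign}(\sum_iw_ix_i)$, where $w\in\{-1,1\}^n$ and $n$ is odd. These functions are CSQ learnable over the uniform distribution, because $\mathrm{Perf}(x_i)$ has sign $w_i$ and magnitude $\Theta(n^{-1/2})$.

**Corollary 4.2** *Let $D$ be uniform. For asexual births, or sexual births with $\mu>\mu^*$, the following hold whatever the genome length and the number of generations.*

*(a) Evolving monotone conjunctions with $\varepsilon=1/n$ requires $N=n^{\Omega(\log n)}$.*

*(b) Evolving majority functions with $\varepsilon=1/4$ requires $N=2^{\Omega(n)}$.*

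*Majority functions are also not sexually $\mu^*$-evolvable.*

**Proof** Note that $1-\mathrm{Perf}(r)=\mathbf E|r-f|$. Suppose that $k$ targets pairwise disagree with probability at least $\varepsilon$. By the triangle inequality, no hypothesis has performance greater than $1-\varepsilon$ for two of them. So one of them is guessed with probability at most $1/k$, and the preceding proof gives $N^{2/(1-\lambda)^2}\ge k/4$.

For (a) take all conjunctions of $\lfloor\log_2n\rfloor$ variables. For (b) take $2^{\Omega(n)}$ vectors $w$ with pairwise inner products at most $n/2$ in absolute value. By the central limit theorem, the corresponding functions pairwise disagree with probability at least $1/3-o(1)$.

At $\mu=\mu^*$ the same argument gives $(\log_2L+4)^2\ln N=\Omega(n)$, which is impossible for polynomial $L$ and $N$. ■

## 5 Provable Evolvability below the Threshold

We use two standard bounds.

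**Fact 5.1** (Hoeffding [16]) *A sum of $k$ independent $\pm1$ variables exceeds its mean by $d$ or more with probability at most $e^{-d^2/2k}$, and likewise for deviations below the mean. If $W$ is a sum of independent variables with values in $[0,B]$ and $0<\eta<1$, then*

$$\Pr\big[\,|W-\mathbf EW|>\eta\,\mathbf EW\,\big]\le2e^{-\eta^2\mathbf EW/3B}.$$

Selection compares performances, so we first reduce learning to comparisons. A *question* is a hypothesis $\psi$. A sign $a$ is a *$\xi$-valid answer* to it if $a\,\mathrm{Perf}(\psi)\ge-\xi$.

**Lemma 5.1** *Let $C$ be CSQ learnable over $\mathcal D$. There are inverse polynomials $\tau,\xi\le1/2$, a polynomially bounded power of two $K$, and a polynomial-time procedure with a random seed that has the following properties.*

*(a) It produces a list $\mathcal H$ of hypotheses. With probability at least $1-\varepsilon/8$, one of them has performance at least $\tau$.*

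*(b) Given $h\in\mathcal H$, it asks questions $\psi_1,\dots,\psi_K$ adaptively. It then outputs a hypothesis $H(a_1,\dots,a_K)$ that depends only on the seed and the answers.*

*(c) Suppose that $\mathrm{Perf}(h)\ge\tau/2$ and that the answers are $\xi$-valid. Suppose also that $h$ and the answers depend on the seed only through $\mathcal H$ and the questions already asked. Then $\mathrm{Perf}(H)>1-\varepsilon/2$ with probability at least $1-\varepsilon/8$.*

**Proof** Use the learner with accuracy $\varepsilon/8$, and let $\tau\le1/2$ be its tolerance. Clock it so that it outputs a hypothesis whatever answers it receives. Each execution below uses a separate part of the seed.

Execute the learner once with every query answered by $0$. Let $\mathcal H$ contain its queries, its output, and their negations. If some query has performance greater than $\tau$ in absolute value, (a) holds. Otherwise the execution agrees with one against a legitimate oracle, namely the oracle that answers $0$ whenever it may. The output then has performance at least $\tau$ unless the learner fails against that oracle. This proves (a).

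Put $\gamma=\mathrm{Perf}(h)$, $\xi_0=\tau^2/12$ and $\xi=\varepsilon\xi_0/16$. Execute the learner once for each multiple $z$ of $\xi_0$ in $[0,1]$. Answer a query $\phi$ by binary search in $[-1,1]$, asking the question $(z\phi-yh)/2$ at each midpoint $y$.

Consider a value of $z$ with $|z-\gamma|\le\xi_0$. A valid answer $a$ implies $a\gamma(\mathrm{Perf}(\phi)-y)\ge-3\xi_0$, and hence $a(\mathrm{Perf}(\phi)-y)\ge-\tau/2$. After $\lceil\log_2(4/\tau)\rceil$ steps, the midpoint of the remaining interval is within $\tau$ of $\mathrm{Perf}(\phi)$. This execution therefore has a legitimate oracle. With probability at least $1-\varepsilon/8$ its output has performance greater than $1-\varepsilon/8$.

Finally, pass through the at most $2/\xi_0$ outputs, keeping a current winner $H'$ and comparing it with the next output $H''$ by the question $(H'-H'')/2$. Each comparison loses at most $2\xi$, so the total loss is at most $\varepsilon/4$. Pad with zero questions to make their number a fixed power of two. ■

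**Theorem 5.1** *Let $\mu\in(0,\mu^*)$ be rational, and let $C$ be CSQ learnable over $\mathcal D$. Then $C$ is sexually $\mu$-evolvable over $\mathcal D$. Moreover, for any prescribed polynomial $g'$, the scheme can be chosen so that with probability at least $1-\varepsilon$ all survivors of generations $g,\dots,g+g'$ have performance greater than $1-\varepsilon$. If the learner is deterministic, no seed is needed.*

**Proof** The run will proceed in cycles. Each cycle begins with a single survivor, the *founder*, whose selection answers one question. Its descendants then write all the answers obtained so far into a fresh part of the genome, by the doubling process of Section 2.

There are two main difficulties. First, an offspring must be able to tell from its own genome that it came from the right cross. Second, the many lineages that are to be joined must remain almost equally frequent, since the frequency of a cross is the product of the frequencies of its parents. Short markers solve the first problem, and a weighting of survival probabilities solves the second.

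**Parameters.** Put $\nu=n/\varepsilon$. By decreasing $\varepsilon$ we may assume that $\nu$ exceeds any fixed constant. Call a probability *negligible* if it is at most $\varepsilon/20$ for large $\nu$. Take $\mathcal H,K,\tau,\xi$ from Lemma 5.1, padding $\mathcal H$ by repetitions to a fixed length.

Let $\lambda=\sqrt2\,\theta>1$. Let $i_0$, and then $T>i_0$, be the least integers such that

$$\lambda^{i_0}\ge6K\sqrt\nu,\qquad \lambda^T\theta^{i_0+2}\ge6K\sqrt\nu. \tag{5.1}$$

Both are $O(\log\nu)$, so $m=2^T$ is polynomial. Note that $K$ divides $2^{i_0}$ and that $m\ge\nu$.

Consider the complete binary tree with leaves $1,\dots,m$. We identify a vertex $v$ of level $i$ with its interval of $2^i$ leaves, and call its left and right children $v0$ and $v1$.

The cycles are numbered $c=0,1,\dots$, and each lasts $T+2$ generations. Let $g$ be the first generation of cycle $K+1$. We provide enough cycles to cover generation $g+g'$, and let $G$ be their total number of generations.

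**The genome.** The genome consists of *blocks* $1,\dots,m+1$, separated by $m$ *spacers* of equal length. Development ignores the spacers.

For each cycle $c$, each block $j\le m$ contains a site $z_{c,j}$. These $m$ sites form *store $c$*.

For each pair $(h,c)$ with $h\in\mathcal H$ there are the following disjoint *loci*, each of $b$ sites:

- loci $F$ and $I$ in block $m$, and a locus $J$ in block $m+1$;
- for each vertex $v$ other than the root, a locus $E_v$, in the last block of $v$ if $v$ is a left child and in the first block of $v$ if it is a right child.

Thus $E_{v0}$ and $E_{v1}$ lie on opposite sides of one spacer, as do $I$ and $J$. Block $1$ also contains $O(\nu)$ further groups of $\nu$ sites. Their products serve as the individual's *coins*, as in Proposition 3.1.

**Types and markers.** Write $\mathbf 1$ for the all-ones string of length $b$. For $a=\pm1$ and $j\le m$, fix strings $\pi_{a,j}\in\{-1,1\}^b$ that each sum to zero and have pairwise inner products at most $\kappa b$. The constant $\kappa$ and the length $b$ are chosen below.

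A *marker* is a locus together with a string. Its *score* in a genome is the inner product of that string with the contents of the locus. A marker is *quiet* if its score is at most $\kappa b$ in absolute value.

A *type* consists of a pair $(h,c)$ and one of the roles below. Each type *writes* some markers and *requires* others. All loci are those of $(h,c)$ unless otherwise stated.

| Role | Place | Writes | Requires |
|---|---|---|---|
| founder $(a)$ | $0$ | $a\mathbf 1$ at $F$, and $\mathbf 1$ at $I$ | $\mathbf 1$ at the loci $E_v$ of $(h,c-1)$ for both children $v$ of the root; nothing if $c=0$ |
| pointer $(a,j)$ | $1$ | $\pi_{a,j}$ at $I$ | $a\mathbf 1$ at $F$ |
| partner $(a)$ | $1$ | $\mathbf 1$ at $J$ | $a\mathbf 1$ at $F$ |
| leaf $(a,j)$ | $2$ | $\mathbf 1$ at $E_j$ | $\pi_{a,j}$ at $I$, and $\mathbf 1$ at $J$ |
| node $v$ of level $i$, $1\le i<T$ | $2+i$ | $\mathbf 1$ at $E_v$ | $\mathbf 1$ at $E_{v0}$ and at $E_{v1}$ |

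Nothing is written in a literal sense. An individual will survive only if mutation happens to give it the markers that its type writes.

The *time* of a type is $c(T+2)+1$ plus its place. The time of a marker is that of the types that write it. Let $M$ be the number of types. There are at most $2M$ markers.

Put $R=(1-\mu)/\mu$, and fix a rational $\kappa$ with $0<\kappa\le1/(300\ln R)$. In particular $\kappa<1/4$. Define

$$p=(\mu(1-\mu))^{b/2},\qquad\Gamma=R^{\kappa b/2},\qquad\eta=\frac1{100m},\qquad N=\lceil\Gamma^6/p^2\rceil ,$$

where $b$ is the least even integer such that

$$2m(b+1)\le e^{\kappa^2b/2},\qquad 2e^{-\theta^2b/8}+4Me^{-2\mu^2\kappa^2b}\le\eta,\qquad\Gamma\ge\nu^2GMm^5. \tag{5.2}$$

Then $b=O(\log\nu)$, so $N$ is polynomial. The choice of $\kappa$ gives $\Gamma^9\le e^{b/64}$.

The first inequality of (5.2) allows the strings $\pi_{a,j}$ to be chosen greedily in polynomial time. Indeed, at least $2^b/(b+1)$ strings sum to zero, and each choice excludes at most $2^be^{-\kappa^2b/2}$ of them.

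If a marker has score $S$ in a parent, a child that inherits the locus has expected score $\theta S$. It has score $b$ with probability

$$\mu^{(b-S)/2}(1-\mu)^{(b+S)/2}=pR^{S/2}. \tag{5.3}$$

For a quiet marker this probability lies between $p/\Gamma$ and $p\Gamma$.

**Reading a store.** Let $[j]\in\{1,\dots,K\}$ be congruent to $j$ modulo $K$. To *read store $c$ on $v$*, form the $K$ sums

$$\sum_{j\in v,\ [j]=k}z_{c,j},\qquad k=1,\dots,K.$$

If all of them exceed $4\sqrt{\nu|v|}$ in absolute value, the result is their vector of signs. Otherwise the reading fails.

A node $v$ of level at least $i_0$ in cycle $c$ reads store $c$ on $v$. Every other type of cycle $c$ reads store $c-1$ on the root; if $c=0$ it simply takes the all-ones vector. A pointer or leaf with sign $a$ then replaces entry $c$ by $a$, provided that $1\le c\le K$. We call the resulting vector $y$ the individual's *word*.

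**Development.** An individual uses its coins to nominate a uniformly random type. It is *viable* if it passes the following tests.

1. Every marker that the type writes has score $b$.
2. Every marker that the type requires has score at least $\theta b/2$.
3. Every marker whose time is at least that of the type is quiet, unless it lies on a locus that the type writes.
4. The reading succeeds. For a leaf $(a,j)$, in addition, $z_{c,j}=y_{[j]}$.
5. Unless the type is a founder, a uniform number in $[0,1]$ drawn from the coins is at most $pw$, where $w$ is the weight defined next.

For a node $v$, the locus $E_v$ lies in the blocks of exactly one of its children. We call that child the *supplier* of $v$. The supplier of leaf $(a,j)$ is pointer $(a,j)$.

An individual whose type supplies $v$, and whose own score for $\mathbf 1$ at $E_v$ is $S$, has weight $w=R^{-S/2}/\Gamma$. For a pointer $(a,j)$ this is further divided by $R$ if $z_{c,j}=y_{[j]}$. All other individuals have weight $1$. If test 3 is passed, then $1/(R\Gamma^2)\le w\le1$. The weight cancels in advance the dependence of (5.3) on the parent.

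An individual that is not viable has the hypothesis $0$. Put $\delta=\varepsilon/4$. A viable individual whose type belongs to $(h,c)$ and has time $u$ has the hypothesis

$$r=(1-\delta)\,H_c+\frac{\delta}{G+1}\,(uh+e). \tag{5.4}$$

Here $H_c=H(y)$ if $c>K$, and $H_c=0$ otherwise. The term $e$ is zero except for a founder $(a)$, where

$$e=\frac{\tau}{16}\,a\,\psi_c+\alpha Uh,\qquad\alpha=\frac{\tau\xi}{16G}.$$

For $1\le c\le K$, the function $\psi_c$ is the question that Lemma 5.1 asks, given $h$, after the answers $y_1,\dots,y_{c-1}$. For other $c$ it is zero. The number $U$ is drawn from the coins, uniformly from $\{1/Q,2/Q,\dots,1\}$, where $Q=\lceil\nu^2N^2G\rceil$. We have $|e|\le\tau/8$ and $|r|\le1$ pointwise.

Finally, set

$$t=\frac{\delta\alpha\tau}{32Q(G+1)},\qquad s=\lceil8\nu/t^2\rceil,$$

and make each spacer $\lceil\nu^2NG\rceil$ times as long as all the blocks together. This completes the scheme. All its parameters are polynomial.

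**The ideal run.** Three events have negligible probability during the first $G$ generations. The first is that some cut falls inside a block. The second is that a coupling fails between the choices made from the coins and independent choices with exactly the stated distributions. The third is that some empirical performance is wrong by more than $t/2$. We therefore analyze a run in which each cut falls in a uniformly random spacer and the choices are exact and independent.

Call a parent of generation $u$ *clean* if every marker of time greater than $u$ is quiet in it, and every marker of time $u$ that its type does not write has score at most $\kappa b$. An individual that passes tests 1 and 3 for a type of time $u$ is clean. For the loci it writes, this follows from the choice of the strings $\pi_{a,j}$ and from the fact that $a\mathbf 1$ and $-a\mathbf 1$ are opposite. By (5.2), the ancestor is clean except with negligible probability.

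Consider an offspring of clean parents of generation $u$ that nominates a type of time greater than $u$. Call it *proper* if every required marker has score $b$ in the parent from which that locus came. Otherwise call it *spurious*.

A proper offspring has a type of time exactly $u+1$, and its parents' types write the markers it requires. In particular:

- A proper node $v$ has a left parent of type $v0$ and a right parent of type $v1$, with the cut between these two intervals. The same holds for a founder with $c\ge1$, taking $v$ to be the root.
- A proper leaf $(a,j)$ takes blocks $1,\dots,m$ from a pointer $(a,j)$, and block $m+1$ from a partner.

We now define the *ideal run*. Let $a_c$ be the sign of the surviving founder of cycle $c$. Let $y^c$ be the vector $(a_1,\dots,a_{\min(c,K)})$, padded with ones to length $K$. In the ideal run, every reading of store $c$ is replaced by $y^c$.

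A *candidate* is a proper offspring that is viable under this replacement. In a founder generation, only the candidate of highest true performance survives, with ties broken by order of birth. In other generations all candidates survive. The run stops if there is no candidate. All its survivors are clean.

We prove three claims about the ideal run, and then show that the real run agrees with it.

**Claim 5.1** *Except with negligible probability, no spurious offspring is viable, whatever word it uses.*

The markers that such an offspring writes are quiet in its parents. So it passes test 1 with probability at most $(p\Gamma)^2$ if it is a founder, and at most $p\Gamma$ otherwise. In the latter case the number drawn in test 5 must also be at most $p$.

Some required marker has score at most $\kappa b$ in the parent that supplies it. To pass test 2, its score must exceed its mean by at least $\theta b/4$. This has probability at most $e^{-\theta^2b/32}\le e^{-b/64}$.

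These events concern different loci and the coins, so they are independent given the parents, the cut and the type. The expected number of spurious offspring for which they all occur is at most

$$GNp^2\Gamma^2e^{-b/64}\le2G\Gamma^8e^{-b/64}\le2G/\Gamma\le2/\nu^2 .$$

This proves the claim.

Call all founder types of cycle $0$ *active*. Call a later type active if it has the same $h$ as the first surviving founder and, for a pointer, partner or leaf of cycle $c$, has the sign $a_c$. Only active types have candidates. The *mass* of a type is the sum of $1/w$ over its candidates.

**Claim 5.2** *Except with negligible probability, every active type has a candidate in its generation.*

We prove by induction the stronger statement that the masses are positive and balanced in the following sense. Within a generation, the masses of the active pointers, leaves or nodes are within a factor $2$ of each other. The partner's mass is within a factor $2\Gamma$ of each pointer's mass.

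Suppose that a balanced generation, other than a founder generation, has $n_0$ survivors. Since $w\le1$, the number $n_0$ is at most the total mass. Hence each active type has mass at least $n_0/(4m\Gamma)$, and each active leaf or node has mass at least $n_0/(2m)$.

Condition on the current generation, so that the next $N$ offspring are independent. By Fact 5.1 and (5.2), a proper offspring fails test 2 or 3 with probability at most $\eta$. Given its parents and cut, these tests are independent of tests 1 and 4. For types other than founders, averaging the contribution $1/w$ over test 5 gives exactly $p$. By (5.3), the expected masses are therefore as follows, each up to a factor in $[1-\eta,1]$.

- A pointer has expected mass $Np^2/M$, because the founder has score exactly $0$ for every $\pi_{a,j}$. The partner has this value times a factor in $[1/\Gamma,\Gamma]$.
- A leaf has expected mass $\dfrac{Np^2}{M}\cdot\dfrac{\mu}{\Gamma}\cdot\dfrac{WW'}{n_0^2m}$, where $W$ and $W'$ are the masses of its pointer and of the partner.
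- A node has expected mass $\dfrac{Np^2}{M}\cdot\dfrac{1}{\Gamma}\cdot\dfrac{WW'}{n_0^2m}$, where $W$ and $W'$ are the masses of its children.
- A founder has expected mass at least $\dfrac{Np^2}{M\Gamma^2}\cdot\dfrac1{4m^3}$.

To verify the formula for a node, note that each ordered pair of parents occurs together with the correct spacer with probability $1/(n_0^2m)$. If the supplier has weight $w$, the offspring passes test 1 with probability $pR^{S/2}=(p/\Gamma)/w$. The other parent has weight $1$. Summing over pairs gives the formula.

For a leaf, test 4 contributes a further factor $1-\mu=R\mu$ if the pointer has $z_{c,j}=y_{[j]}$, and $\mu$ otherwise. The pointer's weight accounts for this difference. For a founder, test 1 is passed with probability at least $(p/\Gamma)^2$, and both children of the root have weight $1$.

Every expected mass is thus at least $\mu\Gamma^3/(32Mm^3)$, and each offspring contributes at most $R\Gamma^2$. By Fact 5.1 and the last inequality of (5.2), a mass differs from its mean by more than a fraction $\eta$ with probability at most $2e^{-\nu}$. Assume that this never happens.

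The logarithm of the largest ratio between pointer masses is then at most $4\eta$, and the partner satisfies the stated bound. Let $d_i$ be the corresponding logarithm at level $i$ of the tree. The formulas give $d_0\le8\eta$ and $d_{i+1}\le2d_i+4\eta$. Hence $d_i\le12\eta\,2^i<\ln2$. Each cycle begins afresh from one founder, so the errors do not accumulate across cycles. This completes the induction.

**Claim 5.3** *Except with negligible probability, the following holds for every offspring in the ideal run whose nominated type has time at most its generation. If its type reads store $c$, then the actual reading either fails or returns $y^c$. If the offspring is proper, the reading succeeds.*

Fix $c$, and let $\zeta_1,\dots,\zeta_m$ be the contents of store $c$ in the founder of cycle $c$. Until this founder has been chosen, store $c$ has no influence on the ideal run, so $\zeta$ is uniformly random. By Fact 5.1 we may assume that for every interval $V$ and every $k$,

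$$\Big|\sum_{j\in V,\ [j]=k}\zeta_j\Big|\le\sqrt{\nu|V|}. \tag{5.5}$$

Now expose all the randomness of the ideal run except the mutations in store $c$ after this founder's birth. In the pointer and leaf generations of cycle $c$, expose also the mutation at $z_{c,j}$ of each individual that nominates a pointer or leaf type with index $j$.

This information determines all parents, cuts, survivors and ideal words. Indeed, the ideal run consults store $c$ only for the weight of a pointer $(a,j)$ and for test 4 of a leaf $(a,j)$. Both concern the single site $z_{c,j}$, and a proper leaf inherits that site from a pointer with the same index. The unexposed mutations therefore remain independent, each with probability $\mu$.

Let $Y$ be born $i\ge1$ generations after the leaf generation of cycle $c$. Each site $z_{c,j}$ of $Y$ descends from some surviving leaf of that generation. Let $B(Y)$ be the set of $j$ for which this leaf has index $j$. Given the exposed information, the sites of store $c$ in $Y$ are independent, and

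$$\mathbf E\,z_{c,j}=\begin{cases}\theta^i\,y^c_{[j]}&\text{if }j\in B(Y),\\ \theta^{i+2}\,\zeta_j&\text{otherwise.}\end{cases}$$

By the description of proper offspring, a proper node $v$ of cycle $c$ has $B(Y)=v$. A proper founder of cycle $c+1$, and every later individual, has $B(Y)=\{1,\dots,m\}$. For an arbitrary offspring, $B(Y)$ is therefore a union of at most two intervals, one from each parent. So for any vertex $v$, the set $v\setminus B(Y)$ is a union of at most three intervals.

Apply (5.5) to these intervals, and Fact 5.1 to the unexposed mutations. Except with probability $e^{-\nu/2}$,

$$y^c_k\sum_{j\in v,\ [j]=k}z_{c,j}\ \ge\ \theta^i\,\big|\{j\in v\cap B(Y):[j]=k\}\big|-4\sqrt{\nu|v|}. \tag{5.6}$$

There are only polynomially many choices of $c,Y,v,V$ and $k$, so we may assume that (5.5) and (5.6) always hold. A sum with the wrong sign then has absolute value at most $4\sqrt{\nu|v|}$, and no reading returns a wrong vector.

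For a proper offspring, the vertex $v$ on which it reads lies within $B(Y)$. Either $v$ has level $i\ge i_0$, or $v$ is the root and $i\le T+i_0+1$. In both cases (5.1) gives $\theta^i|v|/K\ge6\sqrt{\nu|v|}$. Since $v\setminus B(Y)$ is empty, the three terms coming from (5.5) are absent, and (5.6) holds with $\sqrt{\nu|v|}$ in place of $4\sqrt{\nu|v|}$. Each sum thus has the correct sign and absolute value at least $5\sqrt{\nu|v|}$. This proves the claim.

**The answers are valid.** Assume the conclusion of Claim 5.2, and assume that $\gamma^*=\max_{h\in\mathcal H}\mathrm{Perf}(h)$ is at least $\tau$.

In generation $1$ every $h$ has a candidate, and the survivor maximizes $(1+\alpha U)\mathrm{Perf}(h)$. Its $h$ therefore has performance $\gamma\ge\gamma^*-\alpha\ge15\tau/16$.

In a later founder generation both signs have candidates, and all candidates share $h$, $\psi_c$ and $H_c$. Comparing the survivor with a candidate of the opposite sign gives

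$$\frac\tau8\,a_c\,\mathrm{Perf}(\psi_c)\ge-\alpha .$$

So $a_c$ is a $\xi$-valid answer.

Up to cycle $K$, the ideal run depends on the seed only through $\mathcal H$ and the questions already asked. If some active type ever lacks a candidate, we may imagine the remaining questions answered exactly. Lemma 5.1 then shows that, outside events of total probability $\varepsilon/4$ and the exception in Claim 5.2, we have $\gamma^*\ge\tau$ and $\mathrm{Perf}(H(y^K))>1-\varepsilon/2$.

We also need each surviving founder to lead by a clear margin. Consider two candidates in a founder generation, the first having $\mathrm{Perf}(h)\ge\tau/2$. As its number $U$ varies, its performance takes $Q$ values spaced at least $16t$ apart. The two performances are therefore within $4t$ of each other with probability at most $1/Q$. There are at most $N^2G$ such pairs. So, except with negligible probability, each surviving founder exceeds every other candidate by at least $4t$.

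**The real run agrees with the ideal run.** Assume that none of the exceptional events occurs. Suppose that the two runs have the same survivors in generation $u$, and give them the same offspring.

By Claim 5.3, a proper offspring is viable in the real run exactly when it is a candidate, and it then has the same hypothesis in both runs. By Claim 5.1, every other offspring either has the hypothesis $0$ or is viable with a type of time at most $u$.

Let $u\ge1$, and compare a candidate with one of these other offspring. For the candidate, the expression in parentheses in (5.4) has performance at least

$$(u+1)\gamma-\tau/8\ \ge\ u\gamma+13\tau/16 .$$

For the other offspring, the corresponding quantity is at most

$$u\gamma^*+\tau/8\ \le\ u\gamma+3\tau/16 .$$

The first term of (5.4) cannot reverse this order. If the other offspring has a nonzero first term, then its cycle exceeds $K$ and so does the candidate's. By Claim 5.3 both then use $H(y^K)$. Otherwise its first term is zero, while the candidate's has nonnegative performance.

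Thus every candidate exceeds every other offspring by more than $4t$. When $u=0$, the other offspring have performance $0$, and the best candidate again exceeds them by more than $4t$.

Outside founder generations all candidates have the same performance. Since empirical performances are accurate to $t/2$, exactly the candidates survive. In a founder generation, the margin of $4t$ ensures that only the best candidate survives. By induction, the two runs agree for all $G$ generations.

From generation $g$ onward, every survivor has performance at least

$$(1-\delta)\,\mathrm{Perf}(H(y^K))>(1-\varepsilon/4)(1-\varepsilon/2)>1-\varepsilon .$$

We have excluded eight events of negligible probability, and events of total probability $\varepsilon/4$ from Lemma 5.1. Their sum is less than $\varepsilon$. The seed was used only for the coins of the learner. ■

## 6 Discussion

Theorem 3.1 separates two things that Valiant's model grants together: the ability to find improvements and the ability to keep them. At a fixed mutation rate, the second depends on how genomes are transmitted. With one parent, selection can concentrate a population only on sets of genomes whose density is inverse polynomial in the population size. With two parents and $\mu<\mu^*$, it can accumulate and retain any polynomial number of bits. In this model, increasing complexity does not require increasing accuracy of copying.

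The negative result is the more robust of the two. It assumes nothing about development, fitness or mate choice. The positive result shows what is possible, and is not offered as a description of real organisms. Its encoding is elaborate and depends on the value of $\mu$. Only an inverse polynomial fraction of the offspring survive, and the degrees of the polynomials are large and grow without bound as $\mu$ approaches $\mu^*$.

Our runs start from a random genome, whereas the basic definition in [1] allows any starting point. Multiplying the genome by a random string taken from the seed would let us start from any genome chosen independently of that seed. It would not give the property that motivates Valiant's requirement, namely that a population adapted to one target can go on to adapt to another. The scheme also uses separate loci for each cycle, so its lifetime is a polynomial fixed in advance. We do not know whether one scheme can run indefinitely and recover from every state at all rates below $\mu^*$.

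At $\mu=\mu^*$ itself, Theorem 4.1 limits evolution to what quasi-polynomially many guesses would find. This excludes majority functions, but it leaves open whether anything beyond the guessable classes evolves at that one rate.

## References

[1] L. G. Valiant. Evolvability. *Electronic Colloquium on Computational Complexity*, Report 120 (2006); *J. ACM* **56**:1 (2009), article 3.

[2] V. Feldman. Evolvability from learning algorithms. *Proc. 40th ACM Symposium on Theory of Computing* (2008) 619–628.

[3] M. Eigen. Selforganization of matter and the evolution of biological macromolecules. *Naturwissenschaften* **58** (1971) 465–523.

[4] V. Kanade. Evolution with recombination. *Proc. 52nd IEEE Symposium on Foundations of Computer Science* (2011) 837–846.

[5] A. S. Kondrashov. Deleterious mutations and the evolution of sexual reproduction. *Nature* **336** (1988) 435–440.

[6] D. J. C. MacKay. *Information Theory, Inference, and Learning Algorithms*, Chapter 19. Cambridge University Press, 2003.

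[7] C. Watkins. Selective breeding analysed as a communication channel: channel capacity as a fundamental limit on adaptive complexity. *Proc. SYNASC* (2008).

[8] M. Hledík, N. Barton and G. Tkačik. Accumulation and maintenance of information in evolution. *Proc. Natl. Acad. Sci.* **119** (2022).

[9] T. Jansen and I. Wegener. Real royal road functions: where crossover provably is essential. *Discrete Applied Mathematics* **149** (2005) 111–125.

[10] V. Feldman. Robustness of evolvability. *Proc. 22nd Conference on Learning Theory* (2009).

[11] B. Servin, O. C. Martin, M. Mézard and F. Hospital. Toward a theory of marker-assisted gene pyramiding. *Genetics* **168** (2004) 513–523.

[12] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* **10** (2000) 410–433.

[13] W. Evans and L. J. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inform. Theory* **45** (1999) 2367–2373.

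[14] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *Proc. Theory of Cryptography Conference* (2016) 635–658.

[15] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20**:2 (1970) 335–402.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** (1963) 13–30.
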